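# Contextual Bandits with Knapsacks in a Switching Environment: The Optimal Competitive Ratio via a Perturbed Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with knapsacks when the outcome distribution changes at most $S$ times, at unknown rounds. Slivkins, Zhou, Sankararaman and Foster obtain vanishing regret in this environment against a benchmark that spends its budget evenly. We ask how much of the *unrestricted* optimum can be secured. Let $N=T/B$ be the ratio of horizon to budget. For $1\le S\le N$ and any number of resources, we prove that the optimal competitive ratio is
$$\Theta\left(\frac{S\ln N}{\ln(S\ln N)}\right),$$
with leading constant $1$ when $S=N^{o(1)}$. Our algorithm raises resource prices in proportion to the reward collected, and multiplies the reward in the Lagrangian by a random exponential weight. It runs no change-point tests, works with regression oracles, and has additive loss $\widetilde O(\sqrt T)$. We also show that not knowing $S$ costs a factor $\Theta(\ln N)$.

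## 1 Introduction

**Our scope.** In *contextual bandits with knapsacks* (CBwK), each arm yields a reward and consumes $d$ resources. There are $T$ rounds, and each resource has budget $B$. We work in the *switching environment* of Slivkins et al. (2024), where the distribution of contexts and outcomes changes at most $S$ times.

A single switch rules out vanishing regret against the best dynamic policy (Immorlica et al., 2022). Slivkins et al. therefore compete with the *pacing benchmark*, which may use only $B/T$ of each resource per round. This benchmark can be smaller than the optimum by a factor $N:=T/B$. With arbitrarily many switches, that factor is unavoidable (Balseiro and Gur, 2019).

Thus the optimal competitive ratio is $1$ with no switches and $N$ with many. *What is it with $S$ switches?*

**Our contributions.** The answer is
$$\Lambda(S,N):=\frac{S\ln N}{\ln (S\ln N)}.$$
This holds up to absolute constants for all $1\le S\le N$, and up to a factor $1+o(1)$ when $S=N^{o(1)}$ (Theorem 3.1). For a bounded number of switches, the ratio is exponentially smaller than $N$. To our knowledge, $N$ was the best horizon-independent guarantee previously available for this problem.

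The algorithm rests on a property of exponential noise. Suppose the reward in the Lagrangian is multiplied by an exponential random variable. Then the expected reward of the best response equals the expected value of the Lagrangian itself. If prices also grow with the reward collected, then *budget spent is proportional to the drop in the logarithm of the reward rate*. This limits the spending between any two switches, although the algorithm never locates them.

We also determine the cost of not knowing $S$: a factor $\Theta(\ln N)$ (Theorem 7.1). Finally, we show that the improvement is specific to packing constraints. With a covering constraint, one switch is almost as harmful as many (Proposition 7.2).

**Special cases.** The result covers bandits with knapsacks without contexts. It also covers online resource allocation with piecewise i.i.d. requests, where the context reveals all outcomes. Our lower bound applies to both. It uses one resource and deterministic outcomes, and holds even if the algorithm is told the current environment.

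### 1.1 Additional background and related work

**Adversarial knapsacks.** Bandits with knapsacks are due to Badanidiyuru et al. (2018). Against the best fixed distribution, the adversarial version admits ratios $O(d\log T)$ (Immorlica et al., 2022), $O(\log d\log T)$ (Kesselheim and Singla, 2020), and $N$ (Castiglioni et al., 2022). For online allocation, Balseiro et al. (2023b) obtain ratio $N$ against the dynamic optimum. These guarantees do not improve when switches are few.

**Restricted non-stationarity.** Other work bounds the magnitude of the changes (Liu et al., 2022; Fikioris and Tardos, 2023), restricts the benchmark's spending (Braverman et al., 2026), or supplies samples of future distributions (Feng et al., 2026). We restrict only the number of changes.

**Horizon uncertainty.** The closest work is by Balseiro et al. (2023a). They study i.i.d. online allocation with an unknown horizon in $[\tau_1,\tau_2]$, which amounts to one switch into a worthless environment. They achieve ratio $1+\ln(\tau_2/\tau_1)$ and prove a lower bound that matches up to lower-order factors. If switches were announced and outcomes were visible in advance, restarting their algorithm would suggest ratio $O(S\ln N)$. We need neither assumption and obtain a smaller ratio.

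**Techniques.** The split into primal and dual algorithms comes from Immorlica et al. (2022). The regression-based primal algorithm follows Slivkins et al. (2024) and Foster and Rakhlin (2020). Nondecreasing prices are standard in online packing (Buchbinder and Naor, 2009). Discounting values by accumulated utility appears in online fair division (Gao et al., 2021), and exponential perturbations appear in Kalai and Vempala (2005). We have not seen these ideas combined to control consumption.

### 1.2 Organization

Section 2 gives the model. Sections 3 and 4 present and analyze the framework, and Section 5 instantiates it with regression oracles. Section 6 proves the lower bound. Section 7 treats unknown $S$ and covering constraints.

## 2 Model and preliminaries

**CBwK with switches.** There are $K$ arms, $d$ resources and $T$ rounds. We assume $N=T/B\ge16$.

In round $t$, a context $x_t$ and the outcomes of all arms are drawn from a distribution $\mathcal D_t$, independently of the past. The algorithm sees $x_t$ and chooses an arm $a_t$. It then observes its reward $r_t\in[0,1]$ and consumption $c_t\in[0,1]^d$. A *null arm* has zero reward and zero consumption. The total consumption of each resource must be at most $B$, almost surely.

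The sequence $(\mathcal D_t)$ is unknown and fixed in advance. A *switch* is a round $t$ with $\mathcal D_t\ne\mathcal D_{t-1}$. There are at most $S$ switches, and they divide $[T]$ into *stationarity intervals*. The bound $S$ is known, except in Theorem 7.1.

Let $f_t(x,a)$ and $g_t(x,a)\in[0,1]^d$ be the expected reward and consumption of arm $a$ in round $t$, given context $x$. A policy maps contexts to arms. For a distribution $D$ over policies, $f_t(D)$ and $g_t(D)$ denote the expectations over the context and the policy.

**Benchmark.** For an interval of rounds $I$, let
$$\mathrm{Opt}(I):=\sup\Big\{\sum_{t\in I}f_t(D_t)\;:\;\sum_{t\in I}g_t(D_t)\le B\mathbf 1\Big\},\qquad \mathrm{Opt}:=\mathrm{Opt}([T]).$$
This is the usual linear relaxation of the best dynamic policy. It bounds the expected reward of every algorithm, including one that knows $(\mathcal D_t)$.

We use two simple properties. First, $\mathrm{Opt}(\cdot)$ is subadditive over partitions of $[T]$. Second, by averaging, one may take $D_t$ constant within each stationarity interval.

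**Competitive ratio.** Let $\mathrm{Rew}=\sum_t r_t$. An instance is *realizable* in a class $\mathcal F$ if $\mathcal F$ contains every $f_t$ and every coordinate of every $g_t$. An algorithm is *$\rho$-competitive* on a family of such instances if
$$\mathrm{Opt}\le\rho\cdot\mathbb E[\mathrm{Rew}]+o(T)$$
uniformly over the family, as $T\to\infty$ with $N,K,d,\mathcal F$ fixed.

Let $\mathrm{CR}(S,N)$ be the infimum of the ratios $\rho$ that can be achieved, for every $K$, $d$ and known finite $\mathcal F$, on all realizable instances with at most $S$ switches. Finiteness of $\mathcal F$ serves only to make this definition concrete. Our algorithmic guarantee holds for finite $T$ and general oracles.

## 3 Perturbed Lagrangian framework

**Primal/dual regret.** In each round, a *primal algorithm* receives $x_t$, a weight $s_t\ge0$ and prices $p_t\in\mathbb R_+^d$, with $s_t+\|p_t\|_1>0$. It then chooses $a_t$. Its loss in this round is
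$$\xi_t:=\max_a\big[s_tf_t(x_t,a)-p_t\cdot g_t(x_t,a)\big]-\big[s_tf_t(x_t,a_t)-p_t\cdot g_t(x_t,a_t)\big]\ge0.$$
Let $\mathbb E_t$ denote expectation given the history before round $t$. We assume a known bound $R_{\rm prim}$ such that, with probability at least $1-1/T$,
$$\sum_t\mathbb E_t\Big[\frac{\xi_t}{s_t+\|p_t\|_1}\Big]\le R_{\rm prim}.\tag{3.1}$$
The sum is over the rounds in which the primal algorithm is called. If the context reveals the outcomes, exact maximization gives $R_{\rm prim}=0$. We use the combined bound
$$R:=\max\big\{R_{\rm prim},\,2\sqrt{T\ln(2dT)}\big\}.$$

The *dual algorithm* is Hedge (Freund and Schapire, 1997) with learning rate $\sqrt{\ln(2d)/T}$. With at most $d+1$ experts and gains in $[0,1]$, its regret is at most $R$ on every sequence of at most $T$ rounds.

**The price rule.** The parameters are $\beta\ge16$, $\varepsilon\in(0,\frac1{10}]$ and $H\in[1,N]$. Set
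$$z=\ln\frac{\beta}{\ln^2\beta},\qquad\delta=\frac{\varepsilon}{\ln\beta},\qquad h=\frac\varepsilon H,\qquad \mathrm{Err}=8\beta NR,$$
$$b_k=\frac{\mathrm{Err}}{\varepsilon^2h\delta}\,(1+h\delta)^{k-1},\qquad\Delta_k=\frac{\beta b_k}{\delta B}\qquad(k\ge1).$$
Epoch $k$ has a reward quota $b_k$, base prices $q_k$, and a surcharge $\Delta_k$ that Hedge divides among the resources.

> **Algorithm 1: PerturbedLagrange.** Set $q_1=0\in\mathbb R^d$. For epochs $k=1,2,\dots$:
>
> 1. Restart Hedge on the $d$ resources.
> 2. In each round $t$, until the reward collected in this epoch reaches $b_k$:
>    - Get a distribution $\lambda_t$ from Hedge, and set $p_t=q_k+\Delta_k\lambda_t$.
>    - Draw $Z_t\sim\mathrm{Exp}(1)$ independently, and set $s_t=\min\{Z_t,z\}$.
>    - Play the arm chosen by the primal algorithm on input $(x_t,s_t,p_t)$.
>    - Report the outcome to the primal algorithm, and the gains $c_t$ to Hedge.
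> 3. Set $q_{k+1}=q_k+\delta\Delta_k\bar\lambda_k$, where $\bar\lambda_k$ is the average of $\lambda_t$ over the epoch.

*Remark (intuition only).* Consider one resource, continuous time, exact best responses and untruncated $s\sim\mathrm{Exp}(1)$. Let $\Gamma(p)=\mathbb E\max_a[sf(a)-pg(a)]$. The consumption rate is $-\Gamma'(p)$. Integration by parts in $s$ shows that the reward rate is $\Gamma(p)$. If each unit of reward raises the price by $\beta/B$, then
$$\text{consumption rate}=-\frac B\beta\cdot\frac{d}{dt}\ln\Gamma(p).$$
So once about $(B/\beta)\ln N$ has been spent, the reward rate has fallen by a factor $N$, and little happens until the next switch. This suggests $\beta\approx S\ln N$. Meanwhile, with probability about $1/\beta$, the noise discounts the price by a factor $\ln\beta$. This leads to ratio $\beta/\ln\beta$.

**The complete algorithm.** There are two stages.

- *Main stage.* Run Algorithm 1 until some resource's consumption exceeds $(1-\varepsilon)B-1$, or time runs out.
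- *Final stage.* If $T'>0$ rounds remain, let $\sigma=\min\{1,\varepsilon B/T'\}$. Run Hedge on the $d$ resources and one extra expert with constant gain $\sigma$. Let $\lambda_t$ be its weights on the $d$ resources. Call the primal algorithm with $s_t=1$ and $p_t=\lambda_t/\sigma$. Once some resource's consumption in this stage exceeds $\varepsilon B-1$, play the null arm forever.

We will see that the main stage can exhaust its budget only after all $S$ switches have occurred. This is why the leading term has $S$ rather than $S+1$.

**Our guarantees.** Our main result is the following.

**Theorem 3.1.** *For $N\ge16$ and integers $1\le S\le N$:*

*(a) $\mathrm{CR}(S,N)=\Theta(\Lambda(S,N))$, with absolute constants.*

*(b) If $N\to\infty$ and $\ln S=o(\ln N)$, then $\mathrm{CR}(S,N)=(1+o(1))\,\Lambda(S,N)$.*

The upper bounds come from a finite-time guarantee. Define
$$\rho(\beta):=e^z+(1+\varepsilon)\frac\beta z,\qquad L(\beta):=(1+5\varepsilon)\ln\frac{23\beta N}{h\delta}.$$
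We have $\frac12\le\frac14\ln\beta\le z\le\ln\beta$, so $\rho(\beta)\le5\beta/\ln\beta$. Also, $\rho(\beta)=(1+\varepsilon+o(1))\beta/\ln\beta$ as $\beta\to\infty$.

**Theorem 3.2.** *Assume (3.1). Let $H=\min\{S+1,N\}$, and choose $\beta\ge16$ with $S\cdot L(\beta)\le(1-2\varepsilon)\beta$. The complete algorithm respects the budgets and, with probability at least $1-2/T$,*
$$\mathrm{Opt}\le\max\{\rho(\beta),1/\varepsilon\}\cdot\mathrm{Rew}+4T\Delta_1.$$
*Here $T\Delta_1=8\varepsilon^{-5}HN^2\beta^2\ln^2\beta\cdot R$.*

If $\Delta_1>1$, the bound is trivial and the algorithm simply plays the null arm. We assume $\Delta_1\le1$ from now on. This implies
$$1\le R\le\varepsilon B/\beta.\tag{3.2}$$

## 4 Analysis of PerturbedLagrange

A *run* is an execution of Algorithm 1 on an interval of rounds, whose endpoints may depend on the history. Its last epoch may be incomplete. Write $\bar r_t=\mathbb E_t[r_t]$, $\bar c_t=\mathbb E_t[c_t]$ and $\bar\xi_t=\mathbb E_t[\xi_t]$. Set $\lambda_t=0$ in rounds where it is undefined.

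The *clean event* is that (3.1) holds and that
$$\Big|\sum_{t\in I}(Y_t-\mathbb E_t[Y_t])\Big|\le R$$
for every interval $I$ and each of the $d+2$ sequences $Y_t=r_t$, $Y_t=c_{t,i}$ and $Y_t=\lambda_t\cdot c_t$. By the Azuma–Hoeffding inequality and a union bound, it has probability at least $1-2/T$.

We prove a general statement about runs, which we reuse in Section 7.

**Theorem 4.1.** *On the clean event, every run satisfies the following. Let $I$ be its interval and $W$ its reward.*

*(a) If $H\ge\min\{S+1,N\}$, then $\mathrm{Opt}(I)\le\rho(\beta)W+3T\Delta_1$.*

*(b) If $I$ meets $n$ stationarity intervals, the run consumes at most $nL(\beta)B/\beta$ of each resource.*

### 4.1 Tools: one round of the perturbed Lagrangian

For $p\in\mathbb R_+^d$, define
$$\Gamma_t(p):=\mathbb E\max_a\big[s f_t(x,a)-p\cdot g_t(x,a)\big].$$
Here $x$ is a context drawn from $\mathcal D_t$, and $s=\min\{Z,z\}$ for an independent $Z\sim\mathrm{Exp}(1)$. The function $\Gamma_t$ is nonnegative, convex and nonincreasing in each coordinate. It does not change within a stationarity interval.

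**Lemma 4.2.** *In each round $t$ of a run, for all $p\in\mathbb R_+^d$ and all distributions $D$ over policies:*

*(a) $\Gamma_t(p_t)\le\Gamma_t(p)+(p-p_t)\cdot\bar c_t+\bar\xi_t$;*

*(b) $p_t\cdot\bar c_t\le z\bar r_t+\bar\xi_t$;*

*(c) $(1-\varepsilon/2)\,\Gamma_t(p_t)\le\bar r_t+\bar\xi_t/\varepsilon$;*

*(d) $f_t(D)\le e^z(\bar r_t+\bar\xi_t/z)+p_t\cdot g_t(D)/z$.*

*Proof.* The history determines $p_t$. By the definition of $\xi_t$,
$$\Gamma_t(p_t)=\mathbb E_t[s_tr_t]-p_t\cdot\bar c_t+\bar\xi_t.$$
Part (a) follows because $\mathbb E_t[s_tr_t]-p\cdot\bar c_t\le\Gamma_t(p)$. Part (b) follows because $\Gamma_t\ge0$ and $s_t\le z$.

For real $s$, let $V(s)=\max_a[sf_t(x_t,a)-p_t\cdot g_t(x_t,a)]$. This function is nondecreasing, and it vanishes for $s\le0$ because of the null arm. Evaluating the maximum at $a_t$ gives
$$V(s_t-\varepsilon)\ge V(s_t)-\xi_t-\varepsilon f_t(x_t,a_t).$$
Now $s_t-\varepsilon\le\min\{Z_t-\varepsilon,z\}$. Given $Z_t>\varepsilon$, the variable $Z_t-\varepsilon$ is again $\mathrm{Exp}(1)$. Therefore $\mathbb E_t[V(s_t-\varepsilon)]\le e^{-\varepsilon}\Gamma_t(p_t)$, and so
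$$(1-e^{-\varepsilon})\,\Gamma_t(p_t)\le\varepsilon\bar r_t+\bar\xi_t.$$
Part (c) follows from $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon/2)$.

The event $\{s_t=z\}$ has probability $e^{-z}$ and is independent of $x_t$. On this event, $zf_t(x_t,a_t)+\xi_t\ge V(z)$. The left side is always nonnegative, so
$$z\bar r_t+\bar\xi_t\ge e^{-z}\,\mathbb E_t[V(z)]\ge e^{-z}\big(zf_t(D)-p_t\cdot g_t(D)\big).$$
This is (d). ∎

### 4.2 Proof of Theorem 4.1

We bound the prices, then the reward, and then the consumption.

**Step 1 (prices).** Each completed epoch $j$ collects reward at least $b_j$. Hence, in every epoch $k$,
$$\|q_k\|_1=\delta\sum_{j<k}\Delta_j=\frac\beta B\sum_{j<k}b_j\le\frac{\beta W}B,\qquad\Delta_k=\Delta_1+h\|q_k\|_1.\tag{4.1}$$
Since $W\le T$, we get $s_t+\|p_t\|_1\le\ln\beta+(1+h)\beta N+1\le2\beta N$. Together with (3.1), this gives
$$\sum_{t\in I}\bar\xi_t\le\mathrm{Err}/4,\qquad\Delta_kR\le\mathrm{Err}/4.\tag{4.2}$$
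Each $\bar\xi_t$ is nonnegative, so the first bound also holds on every subset of $I$.

**Step 2 (reward).** Let $(D_t)$ be feasible for $\mathrm{Opt}(I)$ and constant within stationarity intervals. Each such interval contributes at most $B$ to $\sum_t\|g_t(D_t)\|_\infty$. The sum is also at most $T$, so it is at most $HB$.

Let $k$ be the last epoch of the run. Base prices and surcharges never decrease, so (4.1) yields
$$\sum_{t\in I}p_t\cdot g_t(D_t)\le B\|q_k\|_1+HB\Delta_k\le(1+\varepsilon)\beta W+T\Delta_1.$$
Summing Lemma 4.2(d) over $I$, we obtain
$$\sum_{t\in I}f_t(D_t)\le e^z\Big(W+R+\frac{\mathrm{Err}}{4z}\Big)+\frac{(1+\varepsilon)\beta W+T\Delta_1}z\le\rho(\beta)W+\beta\,\mathrm{Err}+2T\Delta_1.$$
Since $\beta\,\mathrm{Err}\le T\Delta_1$, part (a) follows.

**Step 3 (one epoch).** Let epoch $k$ consist of the rounds $I_k$, and define
$$\tau_k=|I_k|,\qquad C_k=\sum_{t\in I_k}\bar c_t,\qquad y_k=\frac\beta B\|C_k\|_\infty,\qquad G_k=\frac1{\tau_k}\sum_{t\in I_k}\Gamma_t(p_t).$$
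We need to bound $\sum_ky_k$. Note that $b_ky_k=\delta\Delta_k\|C_k\|_\infty$. The choice of quotas ensures
$$\mathrm{Err}/b_k\le\varepsilon^2,\qquad\sum_k\mathrm{Err}/b_k\le\varepsilon.\tag{4.3}$$
Concentration, the regret bound of Hedge, and the rule for ending an epoch give
$$\sum_{t\in I_k}\lambda_t\cdot\bar c_t\ge\|C_k\|_\infty-3R,\qquad\sum_{t\in I_k}\bar r_t\le b_k+2R.\tag{4.4}$$

Summing Lemma 4.2(b) over the epoch gives $\Delta_k\|C_k\|_\infty\le z(b_k+2R)+\mathrm{Err}$. Multiplying by $\delta/b_k$ and using $\delta z\le\varepsilon$, we get
$$y_k\le2\varepsilon.\tag{4.5}$$
Summing Lemma 4.2(c) gives $(1-\varepsilon/2)\tau_kG_k\le b_k+\mathrm{Err}/\varepsilon\le(1+\varepsilon)b_k$. Hence
$$\tau_kG_k\le(1+2\varepsilon)b_k.\tag{4.6}$$
Neither bound requires stationarity.

**Step 4 (consumption lowers the Lagrangian).** Suppose epochs $j<k$ lie in the same stationarity interval, with common function $\Gamma$. We claim that
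$$b_ky_k-\mathrm{Err}\le\tau_k(G_j-G_k).\tag{4.7}$$

Consider the prices $p=q_k+(1-\delta)\Delta_j\bar\lambda_j$. Since $q_k\ge q_{j+1}$, we have $p\ge q_j+\Delta_j\bar\lambda_j$ coordinatewise. The latter vector is the average price in epoch $j$. Monotonicity and convexity therefore give $\Gamma(p)\le G_j$.

Sum Lemma 4.2(a) over epoch $k$ with this $p$. Using $\Delta_j\le\Delta_k$, (4.2) and (4.4),
$$\begin{aligned}\tau_kG_k&\le\tau_kG_j+(1-\delta)\Delta_k\|C_k\|_\infty-\Delta_k(\|C_k\|_\infty-3R)+\mathrm{Err}/4\\&\le\tau_kG_j-b_ky_k+\mathrm{Err}.\end{aligned}$$
This proves (4.7).

**Step 5 (one stationarity interval).** Fix a stationarity interval. In this step, all indices range over the consecutive epochs contained in it.

Since $\|C_k\|_\infty\le\tau_k$, if these epochs have total length below $B/\beta$, then $\sum_ky_k\le1$. Otherwise, let $k_0$ be the first epoch at which their cumulative length reaches $B/\beta$. By (4.5),
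$$\sum_{k\le k_0}y_k\le1+2\varepsilon.\tag{4.8}$$

Define the running minimum $M_k=\min_{j\le k}G_j$, and let $u=b_{k_0}/T$. By (4.6) and the geometric growth of the quotas,
$$\frac B\beta M_{k_0}\le\sum_{k\le k_0}\tau_kG_k\le\frac{2b_{k_0}}{h\delta},\qquad\text{so}\qquad\frac{M_{k_0}}u\le\frac{2\beta N}{h\delta}.\tag{4.9}$$

For $k>k_0$, let $v_k=\max\{0,\,y_k-\mathrm{Err}/b_k\}$. Inequalities (4.7) and (4.6) give, respectively,
$$b_kv_k\le\tau_k(M_{k-1}-M_k),\qquad\tau_k(M_k+u)\le b_k(1+2\varepsilon+\tau_k/T).$$
Dividing one by the other,
$$\frac{M_{k-1}+u}{M_k+u}\ge1+w_k,\qquad\text{where}\quad w_k:=\frac{v_k}{1+2\varepsilon+\tau_k/T}\le2\varepsilon.$$
Since $w\le(1+w)\ln(1+w)$ for $w\ge0$, it follows that
$$v_k=(1+2\varepsilon)w_k+\frac{\tau_k}Tw_k\le(1+2\varepsilon)^2\ln\frac{M_{k-1}+u}{M_k+u}+\frac{2\varepsilon\tau_k}T.$$
The logarithms telescope to at most $\ln(1+M_{k_0}/u)$. Combining this with (4.3), (4.8) and (4.9),
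$$\sum_ky_k\le1+5\varepsilon+(1+2\varepsilon)^2\ln\Big(1+\frac{2\beta N}{h\delta}\Big).\tag{4.10}$$

**Step 6 (total consumption).** At most $n-1$ epochs are not contained in a stationarity interval. Each has $y_k\le2\varepsilon$ by (4.5). Passing from expected to realized consumption costs at most $R\le\varepsilon B/\beta$. So the run consumes at most
$$\frac{nB}\beta\left[1+8\varepsilon+(1+2\varepsilon)^2\ln\frac{3\beta N}{h\delta}\right]\le\frac{nB}\beta L(\beta)$$
of each resource. Here we used $1+8\varepsilon\le2$, $(1+2\varepsilon)^2\le1+5\varepsilon$ and $3e^2\le23$. This proves part (b). ∎

### 4.3 Proof of Theorem 3.2

The stopping rules and (3.2) ensure that the two stages consume at most $(1-\varepsilon)B$ and $\varepsilon B$. Assume the clean event. Theorem 4.1(a) bounds the benchmark on the main stage, so we are done if that stage lasts until round $T$.

Suppose it stops earlier. If it met at most $S$ stationarity intervals, Theorem 4.1(b) would bound its consumption by $(1-2\varepsilon)B\le(1-\varepsilon)B-1$, and it would not have stopped. So it met $S+1$ intervals, and the remaining rounds $I'$ are stationary.

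The rest is the standard Lagrangian argument (Immorlica et al., 2022). Drop the time index from $f$ and $g$, and take any $D$ with $T'g(D)\le B\mathbf1$. Play $D$ with probability $\varepsilon$ and the null arm otherwise. This mixture has reward $\varphi:=\varepsilon f(D)\le1$ and consumes at most $\sigma$ of each resource. Comparing the primal algorithm with it,
$$\bar r_t\ge\varphi+\frac{\lambda_t\cdot\bar c_t-\sigma\|\lambda_t\|_1}\sigma-\bar\xi_t.$$

Let $\tau$ be the number of rounds in which the final stage calls the primal algorithm. Either $\tau=T'$, or some resource's consumption in this stage exceeds $\sigma T'-1$. In both cases, the regret bound of Hedge gives
$$\sum_t\big(\lambda_t\cdot c_t-\sigma\|\lambda_t\|_1\big)\ge\max\Big\{0,\ \max_i\sum_tc_{t,i}-\sigma\tau\Big\}-R\ge\sigma(T'-\tau)-1-R.$$
Now sum over these rounds, using the clean event and $1/\sigma\le N/\varepsilon$. The reward $W'$ of the final stage satisfies
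$$W'\ge\tau\varphi+(T'-\tau)-6NR/\varepsilon\ge T'\varphi-6NR/\varepsilon.$$
Hence $\mathrm{Opt}(I')\le W'/\varepsilon+6NR/\varepsilon^2\le W'/\varepsilon+T\Delta_1$. Subadditivity of $\mathrm{Opt}(\cdot)$ completes the proof. ∎

## 5 The upper bound via regression oracles

### 5.1 Regression-based primal algorithm

We use $d+1$ online regression oracles with predictions in $[0,1]$. One predicts $f_t$, and the others predict the coordinates of $g_t$. Assume that, with probability at least $1-\frac1{2T}$, all of them have cumulative squared error at most $U$ on the pairs $(x_t,a_t)$. For the reward oracle, this means
$$\sum_t\big(\hat f_t(x_t,a_t)-f_t(x_t,a_t)\big)^2\le U.$$

For instances realizable in a finite class $\mathcal F$, Vovk's aggregating algorithm with the Fixed-Share update achieves
$$U=O\big((S+1)\ln(T|\mathcal F|)+\ln(dT)\big).\tag{5.1}$$
See Vovk (1998), Herbster and Warmuth (1998), and Slivkins et al. (2024, Section 6).

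In round $t$, the primal algorithm computes the scores
$$\hat v_t(a)=\frac{s_t\hat f_t(x_t,a)-p_t\cdot\hat g_t(x_t,a)}{s_t+\|p_t\|_1}.$$
It draws $a_t$ from the inverse-gap-weighted distribution
$$P_t(a)=\frac1{\mu_t+2\gamma\,(\max_{a'}\hat v_t(a')-\hat v_t(a))},$$
where $\gamma>0$ is a parameter and $\mu_t\in[1,K]$ makes the probabilities sum to one.

### 5.2 Provable guarantees

**Lemma 5.1.** *For a suitable $\gamma$, this algorithm satisfies (3.1) with $R_{\rm prim}=O\big(\sqrt{KT(dU+\ln T)}\big)$.*

*Proof.* Foster and Rakhlin (2020; 2023, Proposition 9) show that, for every $v\in\mathbb R^K$,
$$\max_av(a)-\mathbb E_{a\sim P_t}[v(a)]\le K/\gamma+\gamma\,\mathbb E_{a\sim P_t}\big[(\hat v_t(a)-v(a))^2\big].$$
Apply this to the true normalized scores $v_t$, and let $X_t=(\hat v_t(a_t)-v_t(a_t))^2$. The score error is a convex combination of the signed oracle errors. Hence $X_t\in[0,1]$, and $\sum_tX_t\le(d+1)U$ whenever the oracle bounds hold.

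We have $\mathbb E_t[e^{-X_t}]\le e^{-\mathbb E_t[X_t]/2}$. Markov's inequality for the resulting supermartingale gives $\sum_t\mathbb E_t[X_t]\le2\sum_tX_t+2\ln(2T)$ with probability at least $1-\frac1{2T}$. So, with probability at least $1-1/T$, the left side of (3.1) is at most
$$KT/\gamma+2\gamma\big((d+1)U+\ln(2T)\big).$$
Optimizing $\gamma$ finishes the proof. ∎

**Corollary 5.2.** *Let $1\le S\le N$. With this primal algorithm and suitable parameters, with probability at least $1-2/T$,*
$$\mathrm{Opt}\le\rho\cdot\mathrm{Rew}+\mathrm{poly}(N/\varepsilon)\cdot\sqrt{KT\,(dU+\ln(dT))},$$
*where one can take:*

*(a) $\rho=O(\Lambda(S,N))$, with $\varepsilon=\frac1{10}$;*

*(b) $\rho=(1+O(\varepsilon))\Lambda(S,N)$ for any fixed $\varepsilon$, if $\ln S=o(\ln N)$ and $N$ is large enough.*

*Proof.* We check the condition on $\beta$ in Theorem 3.2.

For (a), take $\beta=CS\ln N$. Since $S\le N$, we have $L(\beta)=O(\ln N+\ln C)$. The condition therefore holds for a large absolute constant $C$. Both $\rho(\beta)$ and $1/\varepsilon$ are then $O(\Lambda)$.

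For (b), take $\beta=(1+10\varepsilon)S\ln N$. Then $L(\beta)=(1+5\varepsilon+o(1))\ln N$, while $(1-2\varepsilon)(1+10\varepsilon)\ge1+6\varepsilon$. So the condition holds for large $N$. Moreover, $\rho(\beta)=(1+O(\varepsilon))\Lambda$, which eventually exceeds $1/\varepsilon$. ∎

By (5.1), the additive term is $o(T)$ for finite classes. The failure event costs at most $2$ in expectation. This proves the upper bounds in Theorem 3.1, letting $\varepsilon\to0$ for part (b).

## 6 A matching lower bound

The construction combines escalating rewards (Balseiro and Gur, 2019; Immorlica et al., 2022) with uncertainty about duration (Balseiro et al., 2023a). Each environment offers $m$ arms. Slower arms use the resource more efficiently, but pay too little if the environment ends early. A competitive algorithm must therefore spend a share of its budget on every arm of every environment.

**Lemma 6.1.** *Fix integers $S,m\ge1$ and $Q\ge A\ge2$ with $SQ^{m-1}\le N$. There is a family of deterministic instances, with one resource and no contexts, with the following property. If an algorithm is $\rho_j$-competitive on the members with at most $j$ switches, for each $j\in[S]$, then*
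$$\sum_{j=1}^S\frac m{\rho_j}\le\frac A{A-1}+\frac{SmA}Q.$$

*Proof.* Let $B_0=\lfloor B\rfloor$. There are $m$ arms besides the null arm. Assign to each pair $(j,k)\in[S]\times[m]$ the *level* $\ell=(j-1)m+k$, and let $w_\ell=A^{\ell-Sm}$.

In environment $j$, arm $k$ consumes $Q^{1-k}$ and earns $w_\ell Q^{1-k}$. In the *dead* environment, all outcomes are zero. These mean functions form a finite class that does not depend on $T$.

The *reference instance* presents environments $1,\dots,S$ for $B_0Q^{m-1}$ rounds each, and is dead afterwards. This fits in $T$ rounds. For the level $\ell$ of $(j,k)$, instance $\mathcal I_\ell$ follows the reference instance until environment $j$ has lasted $B_0Q^{k-1}$ rounds, and is dead afterwards. It has at most $j$ switches. Playing only arm $k$, throughout environment $j$, shows that its optimum is at least $B_0w_\ell$.

Let $X_\ell$ be the expected budget that the algorithm spends on level $\ell$ in the reference instance. Then $\sum_\ell X_\ell\le B$.

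Until $\mathcal I_\ell$ becomes dead, the algorithm behaves as in the reference instance. So each level $\ell'\le\ell$ contributes expected reward at most $w_{\ell'}X_{\ell'}$. The only higher levels available are the arms $k'>k$ of environment $j$. Each earns at most $w_\ell Q^{1-k}A/Q$ per round, so together they contribute at most $B_0w_\ell A/Q$. Therefore
$$\frac{B_0w_\ell}{\rho_j}-o(T)\le\sum_{\ell'\le\ell}w_{\ell'}X_{\ell'}+\frac{B_0w_\ell A}Q.$$
Divide by $B_0w_\ell$ and sum over $\ell$. Each $X_{\ell'}/B_0$ receives a coefficient of at most $\sum_{i\ge0}A^{-i}=A/(A-1)$. Letting $T\to\infty$ proves the lemma. ∎

**Proof of the lower bounds in Theorem 3.1.** Fix an integer $A\ge2$, and set
$$x=\frac{\ln(N/S)}{\ln(A^2S\ln N)},\qquad m=1+\lfloor x\rfloor,\qquad Q=A^2Sm.$$
The denominator of $x$ exceeds $2$, so $m\le1+\frac12\ln N\le\ln N$. Hence $Q\le A^2S\ln N$ and $SQ^{m-1}\le N$. Lemma 6.1, with all $\rho_j$ equal, gives
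$$\mathrm{CR}(S,N)\ge\frac{Sm}{1+3/A}.$$

For (a), take $A=2$. Then
$$m\ge\frac{1+x}2\ge\frac{\ln N}{2\ln(4S\ln N)},$$
so $Sm=\Omega(\Lambda)$. For (b), we have $Sm\ge Sx=(1-o(1))\Lambda$ for each fixed $A$. Now let $A\to\infty$. ∎

*Remark (order of limits).* The rewards in this construction span a range exponential in $Sm$. The lower bound therefore concerns the regime $T\to\infty$ with $S$ and $N$ fixed, as in the definition of $\mathrm{CR}$. It does not exclude smaller ratios at short horizons.

*Remark (pacing is not enough).* Any algorithm with $o(T)$ regret against the pacing benchmark has ratio at least $N$, already with one switch. Take a single non-null arm with unit consumption. Its reward is $\frac12$ for $B_0$ rounds, and afterwards is either always $1$ or always $0$. Let $X$ be the expected number of pulls in the first $B_0$ rounds.

In the first case, the algorithm earns at most $B-X/2$ and the pacing benchmark earns $B-B_0/(2N)$. So $X\le B_0/N+o(T)$. In the second case, the algorithm earns $X/2$ and the optimum is $B_0/2$.

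## 7 Extensions

### 7.1 Unknown number of switches

**Theorem 7.1.** *Let $F(N)$ be the infimum of the factors $F$ for which an algorithm that is not given $S$ can be $F\cdot\Lambda(S,N)$-competitive for all $1\le S\le N$ simultaneously. Then $F(N)=\Theta(\ln N)$.*

*Proof.* For the lower bound, apply Lemma 6.1 with $S=\lfloor N\rfloor$, $m=1$, $A=2$ and $Q=4S$. It gives
$$\frac52F\ge\sum_{j\le N}\frac{\ln(j\ln N)}{j\ln N}\ge\sum_{\sqrt N\le j\le N}\frac1{2j}=\Omega(\ln N).$$

For the upper bound, tune the primal algorithm for $N$ switches, so that $R=o(T)$. Set $\varepsilon=\frac1{10}$, $H=N$ and $n=\lceil\log_2(N+1)\rceil$. For $i\in[n]$, let $\beta_i=2^iCn\ln N$. For a large absolute constant $C$, we have $L(\beta_i)\le\frac C2\ln N$ for every $i$. Take $T$ large enough that $B\ge2n$ and $\Delta_1\le1$ for each $\beta_i$.

Perform successive runs of Algorithm 1 with parameters $\beta_1,\dots,\beta_n$. End each run when its consumption of some resource exceeds $B/n-1$. After the last run, play the null arm. The budgets are respected.

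Suppose there are at most $S$ switches, and let $i^*=\lceil\log_2(S+1)\rceil$. Assume the clean event. If run $i^*$ is reached, Theorem 4.1(b) bounds its consumption by
$$2^{i^*}L(\beta_{i^*})B/\beta_{i^*}\le B/(2n)\le B/n-1.$$
So it never ends early, and the runs $i\le i^*$ cover all $T$ rounds. Theorem 4.1(a) and subadditivity give ratio at most
$$\max_{i\le i^*}\rho(\beta_i)\le\frac{5\beta_{i^*}}{\ln\beta_{i^*}}=O\big(\ln N\cdot\Lambda(S,N)\big).\qquad∎$$

### 7.2 Covering constraints

Replace the budgets by one covering constraint $\sum_tc_t\ge B$, with $c_t\in[0,1]$, and reverse the constraint in the definition of $\mathrm{Opt}$. Assume a known Slater margin $\zeta\in(0,1)$: in each round, some $D$ has $g_t(D)\ge(1+\zeta)B/T$. Algorithms may violate the constraint by $o(T)$ in expectation.

**Proposition 7.2.** *For every fixed $S\ge1$, the optimal competitive ratio lies between $(1-1/N)(1+1/\zeta)$ and $1+1/\zeta$.*

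*Proof.* Mix any $D_t$, with weight $\zeta/(1+\zeta)$, with a distribution that attains the margin. The mixture has expected consumption at least $B/T$. So the pacing benchmark is at least $\mathrm{Opt}/(1+1/\zeta)$. Slivkins et al. (2024, Section 6) achieve $o(T)$ regret against this benchmark, with $o(T)$ violation, for fixed $S$ and finite $\mathcal F$. This gives the upper bound.

For the lower bound, take two arms with (reward, consumption) equal to $(1,0)$ and $(0,(1+\zeta)/N)$. If no switch occurs, the constraint allows at most $T\zeta/(1+\zeta)+o(T)$ expected pulls of the first arm. Now let both arms switch to $(0,1)$ for the last $\lceil B\rceil$ rounds. The algorithm's expected reward is still at most $T\zeta/(1+\zeta)+o(T)$, while $\mathrm{Opt}\ge T-\lceil B\rceil$. ∎

## 8 Conclusions and open questions

Under packing constraints, the optimal competitive ratio with $S$ switches is $\Theta\big(S\ln N/\ln(S\ln N)\big)$. A Lagrangian algorithm with one exponential perturbation per round attains it, using any primal algorithm that satisfies (3.1).

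Two questions remain. When $S$ is polynomial in $N$, our bounds agree only up to a constant factor, and we do not know the leading constant. Also, we have not optimized the polynomial in $N$ that multiplies the additive $\widetilde O(\sqrt T)$ term. Its best possible order would matter for small budgets.

## References

- A. Badanidiyuru, R. Kleinberg, A. Slivkins (2018). Bandits with knapsacks. *J. ACM*.
- S. Balseiro, Y. Gur (2019). Learning in repeated auctions with budgets: regret minimization and equilibrium. *Management Science*.
- S. Balseiro, C. Kroer, R. Kumar (2023a). Online resource allocation under horizon uncertainty. arXiv:2206.13606.
- S. Balseiro, H. Lu, V. Mirrokni (2023b). The best of many worlds: dual mirror descent for online allocation problems. *Operations Research*.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue (2026). Optimally pacing budget spending and learning. arXiv:2610.11074.
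- N. Buchbinder, J. Naor (2009). Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*.
- M. Castiglioni, A. Celli, C. Kroer (2022). Online learning with knapsacks: the best of both worlds. *ICML*.
- Y. Feng, J. Jiang, Y. Wang (2026). Non-stationary online resource allocation: learning from a single sample. arXiv:2602.18114.
- G. Fikioris, É. Tardos (2023). Approximately stationary bandits with knapsacks. *COLT*.
- D. Foster, A. Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- D. Foster, A. Rakhlin (2023). Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.
- Y. Freund, R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- Y. Gao, A. Peysakhovich, C. Kroer (2021). Online market equilibrium with application to fair division. *NeurIPS*.
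- M. Herbster, M. Warmuth (1998). Tracking the best expert. *Machine Learning*.
- N. Immorlica, K. A. Sankararaman, R. Schapire, A. Slivkins (2022). Adversarial bandits with knapsacks. *J. ACM*.
- A. Kalai, S. Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- T. Kesselheim, S. Singla (2020). Online learning with vector costs and bandits with knapsacks. *COLT*.
- S. Liu, J. Jiang, X. Li (2022). Non-stationary bandits with knapsacks. *NeurIPS*.
- A. Slivkins, X. Zhou, K. A. Sankararaman, D. Foster (2024). Contextual bandits with packing and covering constraints: a modular Lagrangian approach via regression. arXiv:2211.07484.
- V. Vovk (1998). A game of prediction with expert advice. *JCSS*.
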